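# The Parallel Complexity of Locating a Well-Conditioned Vertex in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a strictly positive solution $x$ of a system of $m$ linear equations in $n$ nonnegative variables, we seek a feasible basis whose tableau, scaled by $x$, is bounded in terms of the dimensions alone. We show that the bound $8n\binom nm$ can always be met, by a randomized method that solves $O(mn^2)$ linear systems in expectation. Our main result is that polynomially many sequential rounds are also necessary. However large a bound is allowed, a method whose rounds evaluate polynomially many rational functions of polynomial degree, and test their signs, needs $\Omega(\sqrt{n/\log n})$ rounds. In the bit model, the problem is P-hard even when the bound is $2^{n^C}$ for any constant $C$. The hard instances have an ill-conditioned feasible basis that is known in advance, so their difficulty comes entirely from the requirement of good conditioning.

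**Keywords:** Linear programming, vertex, crossover, condition number, parallel complexity.

## 1 Introduction

Consider the linear program

$$
\text{minimize } c^Tv \quad \text{subject to } Av=b,\ v\ge 0, \tag{1}
$$

with $A\in\mathbf R^{m\times n}$. Tapia and Zhang [1] showed that a nondegenerate vertex of (1) can be identified from a sufficiently close point without any pivoting. Their method computes one orthogonal projection per iteration and converges cubically. The vertex is then obtained by solving a linear system with the basis that has been found.

When the optimal solution is not unique, an interior point method typically ends in the relative interior of the optimal face [2]. A vertex is then reached by a sequence of pivots, called crossover [3, 4], which is difficult to parallelize in practice [5]. One would like to replace these pivots too by a few rounds of projections. The resulting basis should be well conditioned, since it will be used to solve linear systems. We prove that these two wishes are incompatible.

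Let $x$ be an optimal solution. If we delete the columns with $x_j=0$ and then the dependent rows, every feasible point of the remaining system is optimal. We therefore assume that

$$
Ax=b,\qquad x>0,\qquad \operatorname{rank}A=m,\qquad 1\le m<n,
$$

and disregard $c$. Let $X=\operatorname{diag}(x)$. For a basis $B$, let $v^B$ be its basic solution and put

$$
G^B=X_B^{-1}A_B^{-1}AX,\qquad \kappa(B)=\max_{i,j}|G^B_{ij}|. \tag{2}
$$

We call $B$ *$(K,\tau)$-stable* if $\kappa(B)\le K$ and $v^B\ge-\tau x$. The case $\tau=0$ is exact feasibility.

The quantity $\kappa(B)$ can be read from the projection $H=XA^T(AX^2A^T)^{-1}AX$ whose diagonal is the indicator of [1]. Its principal block is $H_{BB}=(G^B(G^B)^T)^{-1}$, so $\lambda_{\min}(H_{BB})^{-1/2}$ lies between $\kappa(B)$ and $n\kappa(B)$.

Our results are the following.

1. A feasible basis with $\kappa(B)\le 8n\binom nm$ always exists. It can be found with an expected number $O(mn^2)$ of linear solves in exact arithmetic, whatever the data (Theorem 3.1).
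2. For every bound $K=K(n)\ge3$, finding a feasible basis with $\kappa(B)\le K$ takes $\Omega(\sqrt{n/\log n})$ rounds of polynomially many rational computations of polynomial degree. If these computations are applied only to the original data, it takes $\Omega(n/\log n)$ rounds (Theorem 5.1). No complexity assumption is needed, and randomization is allowed.
3. With $K=2^{n^C}$, the same problem is P-hard (Theorem 5.2).

On the hard instances, one fixed basis is always feasible, and some feasible basis has $\kappa(B)\le3$. We also give a version with matrix entries in $\{0,\pm1,2\}$, at some cost in the parameters, and a version in which the bad bases stay ill conditioned under every row and column scaling.

The lower bounds concern well-conditioned bases and tolerances $\tau$ much smaller than $1/K$. This is the regime of exact linear programming by iterative refinement [6], in which bases are factored in fixed precision and feasibility is driven far below that precision. We prove no lower bound for finding an arbitrary vertex.

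Section 2 describes the model of computation and the algorithm, which is analyzed in Section 3. Section 4 constructs the hard examples, and Section 5 derives the lower bounds. Section 6 lists what remains open.

## 2 The Algorithm

Indicators for the zero variables are surveyed by El-Bakry, Tapia and Zhang [7]. Megiddo [3] showed how to obtain an optimal basis from an optimal primal-dual pair in strongly polynomial time. Beling and Megiddo [8] accelerated the search for a basic solution by fast matrix multiplication; see [9, Appendix A.2] for a recent treatment of the sequential procedure. These results do not bound the conditioning of the basis returned.

Linear programming is P-hard by a theorem of Dobkin, Lipton and Reiss [10], but that theorem does not apply once an optimal solution is given. The closest earlier work concerns linear equations. Vavasis [11] and Leoncini, Manzini and Margara [12] proved that particular stable elimination schemes are P-complete, and [12] discusses a conjectured tradeoff between accuracy and parallelism. Those results are about reproducing the output of a specified algorithm. Our lower bounds constrain only the quality of the basis, and we know of no earlier result of that kind for crossover.

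We use an algebraic model in the spirit of Mulmuley [13]. A *method of size $S$* starts with the entries of $A$, $b$ and $x$ and proceeds in rounds. In each round it computes at most $S$ new numbers and observes their signs. Each new number is a quotient, with nonzero denominator, of two polynomials of degree at most $S$ in at most $S$ numbers already available. The choice of polynomials and the final output may depend arbitrarily on the signs observed so far and on random choices. The method is *direct* if the arguments of its polynomials are always entries of $A$, $b$ or $x$.

With $S$ polynomial in $n$, a constant number of rounds suffices for any of the following: solving polynomially many nonsingular linear systems, a ratio test, a primal-dual Newton step, or an iteration of [1]. Direct methods include all methods that proceed by comparing minors of the data. Square roots and operations on individual bits are outside this model. They are covered by the P-hardness result.

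We now describe the algorithm. Replace $A$ by $AX$, so that $x=e$, the vector of ones, and $G^B=A_B^{-1}A$. Put

$$
K_0=8n\binom nm .
$$

For a vector $g\in[1,2]^n$ we work with the auxiliary pair of problems

$$
\min\{g^Tv: Av=b,\ v\ge0\},\qquad \max\{b^Ty: A^Ty+z=g,\ z\ge0\}. \tag{3}
$$

Since $b=Ae$, the dual objective equals $e^T(g-z)$. The dual slack of a basis $B$ is $z^B=g-(G^B)^Tg_B$. We call $B$ *admissible* if $z^B\ge0$ and its dual objective is nonnegative. An admissible basis satisfies

$$
e^Tz^B\le e^Tg\le2n. \tag{4}
$$

Any dual feasible point can be *purified* to a dual feasible basis whose objective is no smaller, as follows. Keep a set $J$ of independent columns with $z_J=0$, initially empty. While $|J|<m$, choose $d\neq0$ with $A_J^Td=0$ and $b^Td\ge0$. The vector $A^Td$ is nonzero and has nonnegative sum, so it has a positive entry. Move $y$ along $d$ until the slack of a column with positive entry reaches zero, and add that column to $J$. This takes $m$ ratio tests.

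**Algorithm 1** *Choose the entries of $g$ independently and uniformly from $\{1+k/K_0: k=0,\dots,K_0-1\}$. Purify the dual point $y=0$, $z=g$ to a basis $B$. Then repeat the following steps.*

1. *If $\kappa(B)>K_0$, or if $z^B_j<1/K_0$ for some $j\notin B$, start again with a new $g$.*
2. *If $v^B\ge0$, return $B$. Otherwise put $\theta=-\min_jv^B_j$ and $\vartheta=\theta/(1+2\theta)$.*
3. *Form the pair*
$$
v=\frac{v^B+2\theta e}{1+2\theta},\qquad z=z^B+(G^B)^T\zeta,\qquad \text{where } \zeta_i=\frac{\vartheta}{2nK_0^2\,v_i}\quad(i\in B).
$$
4. *Apply the Newton steps of Lemma 3.2 until every product $v_jz_j$ is at most $\vartheta/(4n^2K_0^3)$. Purify the resulting dual point to obtain the next $B$.*

Random objectives were used to analyze termination by Spielman and Teng [14]. The argument that each phase settles one index follows Tardos [15] and Ye [16].

## 3 The Polynomial Bound

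The first lemma shows that restarts are rare.

**Lemma 3.1** *With probability at least $1/2$, every admissible basis passes the test in step 1.*

**Proof:** Fix a basis $B$. Suppose that $|G^B_{ij}|>K_0$ for some $i\in B$ and $j\notin B$, and fix one such entry. If $B$ is admissible, then $0\le z_j^B\le2n$ by (4). Given the other entries of $g$, this confines $g_i$ to an interval of length at most $2n/K_0$. That event has probability at most $(2n+1)/K_0$.

For each $j\notin B$, the condition $0\le z^B_j<1/K_0$ leaves at most one value of $g_j$, given the other entries. It therefore has probability at most $1/K_0$.

Hence $B$ is admissible and fails the test with probability at most $4n/K_0$. Summing over at most $\binom nm$ bases gives the result. $\square$

The second lemma is a form of target following [17]. We include a proof that uses only rational steps.

**Lemma 3.2** *Let $(v,z)$ be strictly feasible for (3), with all products $v_jz_j$ in $[t_0/\rho,\,t_0]$, and let $0<\delta\le1/2$. Then $O(n\log(\rho/\delta))$ Newton steps produce a strictly feasible pair with all products at most $\delta t_0$.*

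**Proof:** Write $w_j=v_jz_j$ and $\omega=\min_jw_j$. Given $h$ with $|h_j|\le\omega/n$, solve

$$
A\,\Delta v=0,\qquad \Delta z\in\operatorname{range}A^T,\qquad z_j\Delta v_j+v_j\Delta z_j=h_j .
$$

The vectors with entries $\xi_j=\sqrt{z_j/v_j}\,\Delta v_j$ and $\chi_j=\sqrt{v_j/z_j}\,\Delta z_j$ are orthogonal. Hence

$$
\|\xi-\chi\|_2^2=\|\xi+\chi\|_2^2=\sum_jh_j^2/w_j\le\omega/n .
$$

Since $4\xi_j\chi_j=(\xi_j+\chi_j)^2-(\xi_j-\chi_j)^2$, the new products differ from $w_j+h_j$ by at most $\omega/(4n)$. Because $n\ge2$, all products stay positive along the step, so the new pair is strictly feasible.

We first take $h_j$ to be the point of $[-\omega/n,\omega/n]$ nearest to $t_0-w_j$, and we maintain the invariant $w_j\le t_0+\omega/n$. If $\omega+\omega/n\le t_0$, then $w_j+h_j\in[\omega+\omega/n,\,t_0]$. In that case $\omega$ grows by a factor of at least $1+3/(4n)$, and the invariant is preserved. Otherwise $w_j+h_j=t_0$ for all $j$. The invariant gives $\omega\le2t_0$, so the new products are within $t_0/(2n)$ of $t_0$. This happens after $O(1+n\log\rho)$ steps.

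Now suppose that all products are within $t/(2n)$ of some $t$, so that $3t/4\le\omega\le5t/4$. Put $t'=(1-1/(4n))t$ and $h_j=t'-w_j$. Then $|h_j|\le3t/(4n)\le\omega/n$, and the new products are within $5t/(16n)\le t'/(2n)$ of $t'$. Repeating this step $O(n\log(1/\delta))$ times completes the proof. $\square$

**Theorem 3.1** *Algorithm 1 returns a feasible basis with $\kappa(B)\le8n\binom nm$. It is a method of polynomial size, and its expected number of rounds and of linear solves is $O(mn^2)$. For rational data, such a basis can also be found in expected polynomial time in the bit model.*

**Proof:** Fix $g$ and an optimal solution $v^*$ of the primal problem in (3). For a dual feasible basis $B$, the number $\mu(B)=(z^B)^Tv^*$ is the amount by which its dual objective falls short of the optimum. The first basis is admissible.

Consider an admissible basis $B$ that reaches step 3, and write $\mu=\mu(B)$. The test in step 1 gives $\sum_{j\notin B}v_j^*\le K_0\mu$. The basic part of $v^B$ equals $G^Bv^*$, so

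$$
0<\theta\le K_0^2\mu. \tag{5}
$$

The point $v$ of step 3 is feasible, $v\ge\vartheta e$, and $v_j=2\vartheta$ for $j\notin B$. The vector $z$ is a dual slack with $z_B=\zeta$, and $|z_j-z_j^B|\le1/(2K_0)$ for $j\notin B$. Thus the pair is strictly feasible, and its products lie between $\vartheta/(2nK_0^2)$ and $6n\vartheta$. Since $\log K_0=O(n)$, step 4 takes $O(n^2)$ Newton steps.

At the end of these steps the duality gap is at most $\vartheta/(4nK_0^3)$. By (5), the next basis $B'$ satisfies

$$
\mu(B')\le\frac{\mu}{4nK_0}. \tag{6}
$$

In particular $B'$ is admissible, and $\mu$ decreases from one basis to the next.

By (4), some $j\notin B$ has $v_j^*\ge\mu/(2n)$. Suppose that a later basis $B''$, for the same $g$, passes step 1 and omits $j$. Then $\mu(B'')\ge v^*_j/K_0\ge\mu/(2nK_0)$, which contradicts (6). So each phase contributes a new index that belongs to all later bases passing step 1. There are therefore at most $m+1$ phases for each $g$. By Lemma 3.1, the expected number of choices of $g$ is at most two.

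In the bit model, compute an optimal basis of (3) by any polynomial-time method. This basis is feasible and admissible, so Lemma 3.1 applies to it. $\square$

## 4 Hard Examples

The examples come from the usual splitting of an absolute value into two nonnegative variables, as in [18]. This splitting alone does not force a vertex to compute absolute values, because both variables may be basic. We arrange that this possibility makes the basis ill conditioned.

Let $0<\eta\le1/16$. Let $W$ be a strictly lower triangular $N\times N$ matrix and let $\beta\in\mathbf R^N$, with

$$
\|W\|_1\le\eta,\qquad\|W\|_\infty\le\eta,\qquad\|\beta\|_\infty\le\eta. \tag{7}
$$

The equation $u=\beta+W|u|$ has a unique solution, which we call the *trajectory*. It satisfies $\|u\|_\infty\le\eta/(1-\eta)$. Consider the system

$$
p-q-W(p+q)=\beta,\qquad e^Tp+e^Tq+r=2N+1,\qquad p,q\ge0,\ r\ge0. \tag{8}
$$

It has $m=N+1$ equations and $n=2N+1$ variables, and its feasible set is bounded. As the given point $x$ we take

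$$
p=e+\tfrac12\beta+We,\qquad q=e-\tfrac12\beta-We,\qquad r=1. \tag{9}
$$

This point is feasible, and all its entries lie in $[29/32,35/32]$. The scaling in (2) therefore changes tableau entries by a factor of at most $35/29$.

We call the sets $\{p_t,q_t\}$ and the set $\{r\}$ *blocks*.

**Lemma 4.1** *System (8) has the following properties.*

1. *Let $B^*$ consist of $r$, of $p_t$ for $u_t\ge0$, and of $q_t$ for $u_t<0$. Then $B^*$ is a feasible basis and $\kappa(B^*)\le3$.*
2. *If a basis $B$ contains two blocks, then $A_B^{-1}A$ has an entry of absolute value at least $1/(4\eta)$, and $\kappa(B)\ge1/(5\eta)$.*
3. *If a basis contains at most one block, then it contains exactly one of $p_t,q_t$ for all $t$, with at most one exception.*

**Proof:** Let $\Sigma$ be the diagonal matrix with entry $1$ where $u_t\ge0$ and $-1$ elsewhere. In the first $N$ rows, the columns of $B^*$ other than $r$ form the nonsingular matrix $\Sigma-W$. So $B^*$ is a basis. Its basic variables take the values $|u_t|$ and $2N+1-\|u\|_1>0$.

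The nonbasic column with index $t$ has coordinates $\xi=-(\Sigma-W)^{-1}(\Sigma+W)e_t$ on these columns and $1-e^T\xi$ on the column $r$. Since $\|\xi\|_1\le(1+\eta)/(1-\eta)$, all tableau entries are at most $2/(1-\eta)\le32/15$ in absolute value. After scaling they are below $3$. This proves the first statement.

For the second, give each block the vector that is uniform on that block and has sum $1$. Its image under $A$ is $(-We_t,1)$ for $\{p_t,q_t\}$ and $(0,1)$ for $\{r\}$. Let $f$ be the difference of these vectors for two blocks contained in $B$. Then $\|f\|_\infty\ge1/2$ and $Af=(w,0)$ with $\|w\|_1\le2\eta$. The vector $f'=(w/2,-w/2,0)$ has the same image, and $\|f'\|_1\le2\eta$. From $f_B=A_B^{-1}Af'$ we conclude that some entry of $A_B^{-1}A$ has absolute value at least $1/(4\eta)$. After scaling it is at least $1/(5\eta)$.

For the third, suppose that $B$ contains $k$ blocks and is disjoint from $k_0$ of the pairs $\{p_t,q_t\}$. Then $N+1=|B|=N+k-k_0$. If $k\le1$, this forces $k=1$ and $k_0=0$. $\square$

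We now place a computation in the trajectory. A *recurrence of length $L$* is a system

$$
\pi_t=\alpha_t+\sum_{s<t}\gamma_{ts}|\pi_s|,\qquad t=1,\dots,L, \tag{10}
$$

in which $|\alpha_t|\le8$, $\gamma_{ts}\in\{0,\pm1,\pm2,\pm4\}$, $\sum_s|\gamma_{ts}|\le4$, and the solution satisfies $|\pi_t|\ge1/4$ for all $t$.

Given $K\ge3$, choose a power of two $\eta<1/(5K)$ and put

$$
\varepsilon=\eta^2/8,\qquad a_t=\varepsilon^t\alpha_t,\qquad U_{ts}=\gamma_{ts}\varepsilon^{t-s}.
$$

The quantities $\|a\|_\infty$, $\|U\|_1$ and $\|U\|_\infty$ are all at most $\eta^2$. The numbers $u_t=\varepsilon^t\pi_t$ solve $u=a+U|u|$, so $|u_t|\le1/2$. Next introduce a second index $t'$ after each index $t$, with the equations

$$
u_t=a_t+\sum_sU_{ts}-\eta^{-1}\sum_sU_{ts}|u_{s'}|,\qquad u_{t'}=-\eta+\eta|u_t|. \tag{11}
$$

By induction, the solution of (11) is $u_t=\varepsilon^t\pi_t$ and $u_{t'}=-\eta(1-|u_t|)$. All these numbers have absolute value at least $\varepsilon^L/4$.

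Take two independent copies of (11). Together they form an equation $u=\beta+W|u|$ with $N=4L$ that satisfies (7). We call the corresponding system (8), with the point (9), the *instance* of the recurrence. It has $n=8L+1$ variables.

**Lemma 4.2** *The instance of a recurrence has the following properties.*

1. *The set $B_0$, consisting of $r$ and of both $p_t$ and $q_t$ for all unprimed indices, is a feasible basis.*
2. *There is a nondegenerate feasible basis with $\kappa\le3$.*
3. *Let $\tau\le\varepsilon^L/8$, and let $B$ be $(K,\tau)$-stable. In at least one copy, $B$ contains exactly one variable of every pair. In any such copy, for every unprimed index $t$, we have $p_t\in B$ if and only if $\pi_t>0$.*

**Proof:** Set the variables with primed indices to zero. The primed equations then give $p_t+q_t=1$, and the unprimed equations give $p_t-q_t=a_t+\sum_sU_{ts}$, which has absolute value less than $1$. The last equation gives $r>0$. The solution is unique and positive on $B_0$, which proves the first statement.

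The second follows from Lemma 4.1, since no entry of the trajectory is zero.

For the third, $\kappa(B)\le K<1/(5\eta)$, so $B$ contains at most one block. By Lemma 4.1, some copy has no exceptional pair. We go through the indices of such a copy, primed and unprimed, in order. Suppose that $p_k+q_k=|u_k|$ in $v^B$ for all indices $k$ before $j$. Equation $j$ then gives $p_j-q_j=u_j$. One of the two variables is nonbasic. If it were the wrong one for the sign of $u_j$, the other would equal $-|u_j|\le-\varepsilon^L/4$, contradicting $v^B\ge-\tau x$. Hence $p_j\in B$ exactly when $u_j>0$, and $p_j+q_j=|u_j|$. $\square$

The next two lemmas show that neither small matrix entries nor the choice of scaling is responsible for this behavior.

**Lemma 4.3** *Let $D\ge1$, and suppose that $\gamma_{ts}=0$ whenever $t-s>D$. By adding $O(LD\log(1/\eta))$ variables and equations, the instance can be given a matrix with entries in $\{0,\pm1,2\}$. Lemma 4.2 remains true, with the new variables added to the bases in its first two statements.*

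**Proof:** Every nonzero entry of $W$ is $\pm2^{-k}$ with $1\le k\le\ell$, where $\ell=O(D\log(1/\eta))$. For each index $j$, add nonnegative variables $h_{j1},\dots,h_{j\ell}$ and the equations

$$
2h_{j1}-p_j-q_j=2,\qquad 2h_{jk}-h_{j,k-1}=1\quad(2\le k\le\ell).
$$

Then $h_{jk}=1+2^{-k}(p_j+q_j)$. In (8), replace each term $2^{-k}(p_j+q_j)$ by $h_{jk}-1$. The new entries of $x$ lie in $(1,2]$.

At a solution with $v\ge-\tau x$ we have $h_{jk}\ge1-\tau>0$, so every stable basis contains all the new variables. Eliminating them recovers (8). Thus the remaining columns form a basis of (8), and its tableau is a submatrix of the new one. This proves the third statement of Lemma 4.2.

Conversely, the bases $B_0$ and $B^*$ extend to feasible bases. When a nonbasic variable changes, $h_{jk}$ changes by no more than the larger of the changes in $p_j$ and $q_j$. The bound $\kappa\le3$ for $B^*$ is therefore preserved. $\square$

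**Lemma 4.4** *In (8), add twice the last equation to each of the others. Then $\operatorname{cond}_\infty(A_{B^*})\le27m^2$. On the other hand, every basis $B$ that contains two blocks satisfies*

$$
\operatorname{cond}_\infty(D_1A_BD_2)\ge\frac1{12\eta}
$$

*for all nonsingular diagonal matrices $D_1$ and $D_2$.*

**Proof:** The row operations leave all tableaux unchanged and put every entry of $A$ in $[1,3]$. By Lemma 4.1, some row $i$ of $A_B^{-1}$ therefore has $1$-norm at least $1/(12\eta)$. So the $(i,i)$ entry of $|A_B^{-1}||A_B|$ is at least $1/(12\eta)$. As in [19], this entry is invariant under diagonal scalings and is a lower bound on the condition number.

Before the row operations, each unit vector of $\mathbf R^m$ is the image of a vector of $1$-norm one, namely $(e_t/2,-e_t/2,0)$ or $(0,0,1)$. The entries of $A_{B^*}^{-1}$ are thus at most $3$ in absolute value. After the row operations, $\|A_{B^*}^{-1}\|_\infty\le9m$ and $\|A_{B^*}\|_\infty\le3m$. $\square$

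## 5 The Lower Bounds

Murty [20] showed that a parametric linear program can have exponentially many optimal bases along a line. Mulmuley [13] showed how such counts give lower bounds on parallel time. Our problem has no objective to single out a basis, and one basis is feasible along the whole line. We use the conditioning requirement in place of the objective.

**Lemma 5.1** *Let $K\ge3$, $L\ge1$ and $0\le\tau\le(30K)^{-2L-1}$. There is a family of instances with $n=8L+1$, indexed by a set $\Lambda$ of $2^L$ real numbers, in which $A$ is fixed and $b$ and $x$ are affine functions of the index $\lambda$. No basis is $(K,\tau)$-stable for two members of the family.*

**Proof:** Use the recurrence

$$
\pi_1=\lambda,\qquad \pi_t=4|\pi_{t-1}|-2\quad(2\le t\le L).
$$

For $\sigma\in\{-1,1\}^L$, define $\pi_L=\sigma_L/2$ and, going backward, $\pi_{t-1}=\sigma_{t-1}(2+\pi_t)/4$. Then $1/4\le|\pi_t|\le3/4$, the sign of $\pi_t$ is $\sigma_t$, and the recurrence holds with $\lambda=\pi_1$. Let $\Lambda$ be the set of these values of $\lambda$. They are distinct because $\lambda$ determines $\sigma$.

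Take $\eta$ to be the largest power of two below $1/(5K)$. Then $\varepsilon\ge(30K)^{-2}$, so $\tau\le\varepsilon^L/8$. By Lemma 4.2, a stable basis determines $\sigma$. $\square$

**Theorem 5.1** *Let $K$, $L$ and $\tau$ be as in Lemma 5.1. Suppose that a method of size $S\ge5$ returns a $(K,\tau)$-stable basis within $R$ rounds, with probability at least $1/2$, on every instance of that family. Then*

$$
R\ \ge\ \frac12\sqrt{\frac{L-1}{\log_2S}} .
$$

*If the method is direct, then $R\ge(L-1)/(3\log_2S)$.*

**Proof:** Fix the random choices. A *run* is a set of consecutive elements of $\Lambda$. We partition $\Lambda$, round by round, into runs on which all signs observed so far are the same.

On such a run, the method chooses the same polynomials in the next round. We claim that each number computed in round $k$ has the form $f(\lambda)/\bar f(\lambda)$, where $f$ and $\bar f$ are polynomials of degree at most $S^{2k}$ and $\bar f$ does not vanish on the run. The input entries satisfy this with $k=0$. A new number is a quotient of polynomials of degree at most $S$ in at most $S$ earlier numbers. Multiply both polynomials by the $S$-th powers of the denominators of these arguments. The degree bound grows by a factor of at most $S^2$, which proves the claim.

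The sign of $f/\bar f$ is the sign of $f\bar f$. Among the at most $S$ such polynomials in round $k$, those that are not identically zero have at most $2S^{2k+1}$ real roots in total. So round $k$ splits each run into at most $4S^{2k+1}+1\le S^{2k+2}$ runs. After $R$ rounds, the number of runs is at most

$$
\prod_{k=1}^RS^{2k+2}=S^{R^2+3R}\le S^{4R^2}.
$$

The output is constant on each run. By Lemma 5.1, it is correct for at most one element of the run. Averaging over the random choices gives $S^{4R^2}\ge2^{L-1}$.

For a direct method, $f$ and $\bar f$ always have degree at most $S$. Each round then splits a run into at most $4S^2+1\le S^3$ runs, and so $S^{3R}\ge2^{L-1}$. $\square$

For $\tau=0$ and polynomial size, the two bounds are $\Omega(\sqrt{n/\log n})$ and $\Omega(n/\log n)$, for every $K\ge 3$. By Lemma 4.3, they hold for matrices with entries in $\{0,\pm1,2\}$ if $n$ is replaced by $n/\log K$ in the numerators.

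For small positive $\tau$, the theorem applies with $L$ and $n$ of order $\log(1/\tau)/\log K$. Consequently, for fixed $K\ge3$, no method of polynomial size finds a $(K,\tau)$-stable basis, whenever one exists, in a number of rounds polynomial in $\log n$ and $\log\log(1/\tau)$. In this sense the superlinear behavior of [1] cannot be made uniform in the data.

A moderately close starting point does not help. Setting $p+q=2\eta e$ in (8) determines a strictly positive feasible point, which can be computed in one round. It lies within distance $n/K$, in the maximum norm, of the nondegenerate vertex of Lemma 4.2.

We turn to the bit model, in which arbitrary operations on the digits of the data are allowed.

**Theorem 5.2** *Fix a positive integer $C$ and $0<\delta<1$. Each of the following problems is P-hard under logarithmic-space reductions.*

1. *Given rational $A$, $b$ and $x$, find a feasible basis with $\kappa(B)\le2^{n^C}$.*
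2. *Given such data with all entries of $A$ in $\{0,\pm1,2\}$, find a feasible basis with $\kappa(B)\le2^{n^{1-\delta}}$.*

*This remains true if the feasible set is bounded, a feasible basis is supplied, and a feasible basis with $\kappa\le3$ is promised to exist. In particular, neither problem has a randomized algorithm with polynomial work and polylogarithmic depth unless $\mathrm P\subseteq\mathrm{RNC}$.*

**Proof:** Evaluating a circuit of two-input NAND gates is P-complete [21]. Number the inputs and gates in topological order. We represent *true* by $|\pi_t|=1$ and *false* by $|\pi_t|=3$.

For an input, let $\pi_t$ be the appropriate constant. For a gate with inputs $i$ and $j$, put

$$
\pi_t=5-|\pi_i|-|\pi_j|.
$$

This equals $3$ if both inputs are true and $\pm1$ otherwise, as required. Finally, if $o$ is the output gate, append $\pi_L=2-|\pi_o|$. This is $1$ if the circuit outputs true and $-1$ otherwise. We have obtained a recurrence of the form (10).

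For the first problem, take $K=2^{n^C}$ and $\eta=1/(8K)$. Every entry of $A$, $b$ and $x$ is a sum of a bounded number of explicit dyadic numbers of polynomial length. The instance can therefore be written in logarithmic space. Given a solution $B$, find a copy in which $B$ has exactly one variable from every pair. By Lemma 4.2, the circuit outputs true exactly when the variable $p_L$ of that copy belongs to $B$. The same lemma provides the supplied basis and the promise.

For the second problem, fix an integer $k>2/\delta$ and take $K=2^{L^k}$ and $\eta=1/(8K)$. Lemma 4.3 gives an instance with $n=O(L^{k+2})$. For large $L$ we have $2^{n^{1-\delta}}\le K$, so the same decoding applies.

A proposed basis can be checked by parallel linear algebra, which gives the last assertion. $\square$

By Lemma 4.4, the case $\tau=0$ of Theorem 5.1 and the first part of Theorem 5.2 also hold for the usual condition number of $A_B$, minimized over all row and column scalings. For a bound $K\ge27m^2$ on that quantity, it suffices to choose $\eta<1/(12K)$.

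## 6 Concluding Remarks

From a strictly positive feasible point, a vertex whose conditioning is bounded independently of the data can always be located with polynomially many linear solves. In the rational model of Section 2, polynomially many sequential rounds are also necessary, and in the bit model the problem is P-hard. Any general crossover method that needs only polylogarithmically many such rounds must therefore sometimes return an arbitrarily ill-conditioned basis, even when a nearly perfectly conditioned one exists.

We have not settled whether an arbitrary vertex, with no requirement on its conditioning, can always be found in polylogarithmic depth. We also leave open the exact number of rounds needed for a well-conditioned vertex, and how far the bound $8n\binom nm$ can be reduced.
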